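# Combining the 2-XOR and 3-CNF Phase-Transitions: The Critical Point of Random (2+p)-SAT Is Not 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

A random 2-CNF formula with $(1-\epsilon)n$ clauses stays satisfiable when $2n/3$ random 3-clauses are added, however small the fixed $\epsilon>0$ is. The constant $2/3$ has long been conjectured to be optimal. Equivalently, the threshold of random $(2+p)$-SAT has been conjectured to leave the 2-SAT bound $1/(1-p)$ at $p_c=2/5$. In this paper, we disprove this conjecture by passing through CNF-XOR formulas. We replace the 2-clauses by half as many XOR-clauses of width two, which can only make satisfiability less likely. We then solve the resulting formula, with probability bounded away from zero, at a 3-clause density $2/3+\eta$, where $\eta>0$ is a small absolute constant. We also prove that the optimal constant is at most $\Gamma(2/3)^2/\Gamma(1/3)=0.6844\ldots$. Hence $2/5<p_c<0.4064$.

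## 1 Introduction

Random formulas that mix two kinds of constraints show how two satisfiability phase-transitions interact. The best-known mixture is $(2+p)$-SAT, in which a fraction $p$ of the clauses have width three and the rest have width two. It was introduced to relate the nature of a phase-transition to the cost of search [MZKST99]. Random 2-CNF formulas become unsatisfiable at density 1 [CR92, Goe96], so the threshold of $(2+p)$-SAT is at most $1/(1-p)$. For small $p$ this bound is exact: the 3-clauses have no effect on the number of 2-clauses that can be satisfied. The *critical point* $p_c$ is the value of $p$ at which this stops being true. Equivalently, $\Delta_c=p_c/(1-p_c)$ is the largest density of 3-clauses that can be added for free.

Achlioptas, Kirousis, Kranakis and Krizanc [AKKK01] used the unit-clause algorithm to prove $\Delta_c\ge 2/3$, that is, $p_c\ge 2/5$. They also proved an upper bound on $\Delta_c$ of about $2.28$. Achlioptas and Menchaca-Mendez [AM12] lowered the upper bound to about 1. Non-rigorous replica calculations gave $2/5\le p_c\le 0.416$ [MZ98] and later supported the value $2/5$ [BMW00]. The equality $\Delta_c=2/3$ is stated as a conjecture by Achlioptas, Beame and Molloy [ABM04], who relate it to the running time of DPLL solvers. For pure $k$-SAT, the threshold has recently been shown to exist [Car26] and has been given a variational description [Pan26]. These results do not locate $p_c$.

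Dudek, Meel and Vardi [DMV16] began the study of a different mixture, of $k$-clauses and variable-width XOR-clauses. They observed an apparently linear trade-off between the two, and they suggested studying mixtures with XOR-clauses of fixed width. We take up the case of width two and find that it decides the $(2+p)$-SAT conjecture.

The reason is that XOR-clauses of width two can be eliminated. They group the variables into blocks, and each block behaves as one variable. Near the XOR phase-transition there are blocks on every scale of size. The unit-clause algorithm again reaches exactly $2/3$ on this formula, but a majority rule for unusually large blocks improves on it by the same factor at every scale.

Our contributions are as follows.

1. We prove (in Section 3.1) that one random XOR-clause of width two is at least as restrictive as two random 2-clauses.
2. We prove (in Section 3.2) that, for 3-clause densities up to $2/3+\eta$, the phase-transition follows an exact linear trade-off between 2-clauses and XOR-clauses of width two. In particular, $p_c>2/5$.
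3. We prove (in Section 3.3) that the phase-transition leaves this line once the 3-clause density exceeds $0.6844\ldots$. In particular, $p_c<0.4064$.

## 2 Notations and Preliminaries

Formulas are over the variables $X_1,\dots,X_n$. A *$k$-clause* is the disjunction of $k$ literals on distinct variables. A *2-XOR-clause* is the exclusive or of two literals on distinct variables, so it asserts $X_i=X_j$ or $X_i\ne X_j$.

Events $E_n$ occur *with high probability* (w.h.p.) if $\Pr(E_n)\to1$. They occur *with positive probability* (w.p.p.) if $\liminf\Pr(E_n)>0$. All densities are fixed as $n\to\infty$.

Let $\psi(r_2,r_3,s)$ be the conjunction of $\lceil r_2n\rceil$ 2-clauses, $\lceil r_3n\rceil$ 3-clauses and $\lceil sn\rceil$ 2-XOR-clauses, chosen uniformly and independently. Random $(2+p)$-SAT at density $a$ is $\psi((1-p)a,pa,0)$. Define

$$\Delta_c=\sup\{r_3:\ \psi(r_2,r_3,0)\text{ is satisfiable w.h.p. for every } r_2<1\}.$$

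Let $p_c$ be the supremum of those $p<1$ for which random $(2+p)$-SAT is satisfiable w.h.p. at every density below $1/(1-p)$. By monotonicity, $p_c=\Delta_c/(1+\Delta_c)$.

**Conjecture 1** (see [AKKK01, ABM04])**.** *For every $r_3>2/3$ there is $\epsilon>0$ such that $\psi(1-\epsilon,r_3,0)$ is unsatisfiable w.h.p. In particular, $\Delta_c=2/3$ and $p_c=2/5$.*

We use three known results.

**(F1)** If $r_2>1$, then $\psi(r_2,0,0)$ is unsatisfiable w.h.p. [CR92, Goe96].

**(F2)** Random $(2+p)$-SAT has a sharp threshold ([AKKK01], by the method of [Fri99]). That is, for each $p$ there is a sequence $a_p(n)$ such that, for every $\xi>0$, the formula is satisfiable w.h.p. at density $a_p(n)-\xi$ and unsatisfiable w.h.p. at density $a_p(n)+\xi$. Consequently, if $\psi(r_2',r_3',0)$ is satisfiable w.p.p., then $\psi(r_2,r_3,0)$ is satisfiable w.h.p. for all $r_2<r_2'$ and $r_3<r_3'$.

**(F3)** Let $0<\lambda<1$. Consider a multigraph on $n$ vertices with a Poisson number of edges, of mean $\lambda n/2$, whose endpoints are independent and uniform. The following facts are standard (see [ER60, JLR00]). The multigraph is a forest w.p.p. The sum of the cubes of its component sizes has expectation $O(n)$. The fraction of vertices in components of size $j$ converges in probability to

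$$\pi_j=\frac{e^{-\lambda j}(\lambda j)^{j-1}}{j!}.$$

This is the law of the total size of a Poisson$(\lambda)$ branching process. Thus $\sum_j\pi_j=1$, and $y=\sum_j\pi_je^{-jt}$ satisfies $y=e^{-t+\lambda(y-1)}$ for $t\ge0$.

Most proofs use a Poisson version $\psi^*(r_2,r_3,s)$ of the formula. In it, the numbers of constraints of the three kinds are independent Poisson variables with means $r_2n$, $r_3n$ and $sn$. Every literal of every constraint is drawn independently and uniformly from all $2n$ literals, so a constraint may repeat a variable.

## 3 Establishing a Phase-Transition

Our first theorem locates the phase-transition exactly for a range of 3-clause densities that extends past $2/3$.

**Theorem 1.** *There is an absolute constant $\eta>0$ such that, for all $0\le r_3\le 2/3+\eta$ and all $r_2,s\ge0$:*

*(a) If $r_2+2s<1$, then $\psi(r_2,r_3,s)$ is satisfiable w.p.p. If also $s=0$, then it is satisfiable w.h.p.*

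*(b) If $r_2+2s>1$, then $\psi(r_2,r_3,s)$ is unsatisfiable w.h.p.*

*Proof.* Part (a) is Lemma 8, proved in Section 3.2. For part (b), choose $1<\lambda<r_2+2s$. The formula $\psi^*(\lambda,0,0)$ is unsatisfiable w.h.p. by (F1), applied to its clauses without a repeated variable. Now apply Lemma 5(b). ∎

When $s>0$, part (a) cannot hold w.h.p., because two of the XOR-clauses contradict each other w.p.p.

Our second theorem shows that there is little room above $2/3$. Let

$$\Delta^*=\frac{\Gamma(2/3)^2}{\Gamma(1/3)}=0.6844\ldots$$

**Theorem 2.** *For every $r_3>\Delta^*$ there is $\epsilon>0$ such that $\psi(r_2,r_3,s)$ is unsatisfiable w.h.p. whenever $r_2+2s>1-\epsilon$.*

*Proof.* Choose $\Delta^*<r<r_3$. Apply Lemma 11, proved in Section 3.3, and then Lemma 5(b). ∎

Taking $s=0$ in both theorems gives the result for $(2+p)$-SAT.

**Corollary 3.** *Conjecture 1 is false. Moreover, $2/3<\Delta_c\le\Delta^*$ and $2/5<p_c<0.4064$.*

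### 3.1 Exchanging 2-Clauses for XOR-Clauses

The following comparison is an interpolation argument based on frozen variables, in the style of [BGT13].

**Lemma 4.** *Fix $n$, $r_3$ and $\lambda$. The probability that $\psi^*(\lambda-2s,r_3,s)$ is satisfiable is nonincreasing in $s\in[0,\lambda/2]$.*

*Proof.* Let $H$ be a satisfiable formula. Let $y$ be the fraction of literals that are false in every solution of $H$. The same fraction are true in every solution.

A random disjunction of two literals makes $H$ unsatisfiable with probability $a(H)=y^2$. A random exclusive or of two literals does so with probability $b(H)\ge2y^2$, since it fails if both literals are always false or both are always true. Put $a(H)=b(H)=0$ for unsatisfiable $H$.

Differentiating the Poisson weights shows that the derivative in $s$ of the probability of satisfiability is

$$n\,\mathsf E\,[\,2a(\psi^*)-b(\psi^*)\,]\le0.\qquad∎$$

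It therefore suffices to prove satisfiability without 2-clauses and unsatisfiability without XOR-clauses.

**Lemma 5.** *Let $\lambda>0$ and $r\ge0$.*

*(a) If $\psi^*(0,r,\lambda/2)$ is satisfiable w.p.p., then so is $\psi(r_2,r_3,s)$ whenever $r_2+2s<\lambda$ and $r_3<r$.*

*(b) If $\psi^*(\lambda,r,0)$ is unsatisfiable w.h.p., then so is $\psi(r_2,r_3,s)$ whenever $r_2+2s>\lambda$ and either $r_3>r$ or $r=0$.*

*Proof.* Call a constraint of $\psi^*$ *proper* if it does not repeat a variable. The proper constraints of each kind are uniform and independent, and their number is Poisson with mean within $O(1)$ of the original mean. The improper constraints are independent of the proper ones, and w.p.p. there are none.

(a) Choose $r_2'>r_2$ and $s'>s$ with $r_2'+2s'=\lambda$. By Lemma 4, $\psi^*(r_2',r,s')$ is satisfiable w.p.p. It can be coupled to contain $\psi(r_2,r_3,s)$ w.h.p.

(b) Let $(r_2',s')=\frac{\lambda}{r_2+2s}(r_2,s)$. By Lemma 4, $\psi^*(r_2',r,s')$ is unsatisfiable w.h.p. This remains true after conditioning on the absence of improper constraints. The conditioned formula can be coupled to be contained in $\psi(r_2,r_3,s)$ w.h.p. ∎

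### 3.2 A Proof of the Lower Bound

Throughout this section, $\lambda=1-\epsilon$ with $0<\epsilon\le1/2$, and $\pi_j$ is as in (F3). We write the 3-clause density as $2\theta/3$. Our goal is to satisfy $\psi^*(0,2\theta/3,\lambda/2)$ for some $\theta>1$ that does not depend on $\epsilon$.

We call the connected components of the XOR-clauses *blocks*, and we call their sizes *weights*. Our procedure assigns blocks one at a time. Most steps serve unit clauses. Occasionally it assigns a large block by majority, so that fewer unit clauses fall on blocks of medium weight. It can then afford to assign the medium blocks more slowly.

Majority rules for free choices go back to [CF86] and were developed in [AS00]. Choosing variables by their number of occurrences appears in [KKL06]. Serving unit clauses at a prescribed rate is the lazy-server method of [Ach01].

A *schedule* consists of numbers $\alpha,\beta\in(0,1/2]$, an integer $K$, and disjoint sets $J(t),B(t)\subseteq\{1,\dots,K\}$ for $t\ge0$ that change only finitely many times. The set $J(t)$ lists the medium weights at time $t$, and $B(t)$ lists the large ones. Define

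$$h_j(t)=1-\beta\,\mathbf 1\{j\in J(t)\}+\alpha\,\mathbf 1\{j\in B(t)\},\qquad x_j(t)=\pi_j\exp\Big(-j\int_0^th_j\Big),$$

$$\delta(t)=1-\sum_jx_j(t),\qquad \delta'(t)=\sum_j j\,h_j(t)\,x_j(t),\qquad x_J(t)=\sum_{j\in J(t)}x_j(t).$$

Here $x_j$ will be the fraction of variables in unassigned blocks of weight $j$, and $\delta$ will be the fraction of variables already assigned.

For independent Poisson variables $N,N'$ of mean $\mu$, let

$$G(\mu)=\mu-\mathsf E\min(N,N')=\tfrac12\,\mathsf E|N-N'|.$$

This is the saving from one majority decision. The function $G$ is continuous, and $G(\mu)\to\infty$ as $\mu\to\infty$ by the central limit theorem.

A schedule is *$\theta$-feasible* if

$$\sup_{t\ge0}\ \theta\,\delta(t)\,\delta'(t)<1\tag{S1}$$

and, at every time $t$,

$$\alpha\sum_{j\in B}x_j\,G(\theta\,\delta\,j\,x_J)\ \ge\ \beta\,x_J.\tag{S2}$$

Lemma 6 shows that a feasible schedule yields a satisfying assignment. Lemma 7 constructs a feasible schedule.

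**Lemma 6.** *If a $\theta$-feasible schedule exists, then $\psi^*(0,2\theta/3,\lambda/2)$ is satisfiable w.p.p.*

*Proof.* Constants in this proof may depend on $\epsilon$, $\theta$ and the schedule, but not on $n$.

*Step 1: Eliminating the XOR-clauses.* Write $w_v$ for the weight of block $v$. By (F3), the following hold together w.p.p.:

- the XOR-clauses form a forest;
- for each fixed $j$, the blocks of weight $j$ have total weight $(\pi_j+o(1))n$;
- $\sum_vw_v^3\le Cn$.

Fix XOR-clauses with these properties. Each block has exactly two assignments that satisfy its XOR-clauses, and they are complementary. We may therefore treat each block as one Boolean variable. A uniform literal becomes either literal of block $v$ with probability $w_v/2n$.

The number of 3-clauses that meet some block twice is Poisson with mean $O(\sum_vw_v^2/n)=O(1)$. We condition on there being none, which costs a constant factor in probability. For each set of three literals on distinct blocks $u,v,z$, the number of copies of that clause is then Poisson with mean

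$$6\cdot\frac{2\theta n}{3}\cdot\frac{w_uw_vw_z}{(2n)^3}=\frac{\theta\,w_uw_vw_z}{2n^2},\tag{1}$$

and these numbers are independent.

*Step 2: The procedure.* Divide the blocks into $K+1$ *classes*. There is one class for each weight $1,\dots,K$, and one class, called $\infty$, for all larger weights. Put $h_\infty=1$ and $x_\infty=\sum_{j>K}x_j$.

At any time, let $A$ be the total weight of the assigned blocks. Let $W_c$ and $V_c$ be the sum of the weights and the sum of the squared weights of the unassigned blocks in class $c$. Let $W_J=\sum_{c\in J(t)}W_c$.

A clause is *pending* if two of its literals are false and its third block is unassigned. Pending clauses wait in one queue for each class, according to the class of that third block. Let $Q_c$ be the length of queue $c$.

The procedure runs in continuous time and has two kinds of steps.

- A *service step* for class $c$ occurs at rate $(1-\beta\mathbf 1\{c\in J(t)\})W_c$. If queue $c$ is nonempty, remove its first clause and make that clause's remaining literal true. Otherwise choose an unassigned block $v$ of class $c$ with probability $w_v/W_c$, and give it a random value.
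- A *majority step* for class $c\in B(t)$ occurs at rate $\alpha W_c$. Choose an unassigned block $v$ of class $c$ uniformly. For each of its two values, count the clauses that would become pending in the classes of $J(t)$. Give $v$ the value with the smaller count, breaking ties at random.

The procedure *aborts* if the block being assigned occurs in a pending clause other than the one being served. As long as it has not aborted, every clause with at least two assigned blocks is satisfied or pending.

*Step 3: The law of the procedure.* We reveal only the steps taken, the assigned blocks and their values, the queue lengths, and the counts used in majority steps. We claim that, given this information and given that there has been no abort:

1. The clauses with at least two unassigned blocks still have the independent Poisson law (1).
2. Independently of these clauses and of each other, the remaining literals in queue $c$ have uniform signs and lie on the unassigned block $v$ of class $c$ with probability $w_v/W_c$.

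Both claims follow by induction on the steps. A clause is first examined when its second block is assigned, which gives the first claim. At that moment only counts are revealed, so (1) gives the second claim for the new pending clauses. For an older pending clause, the absence of an abort reveals only that its block is not the one just assigned. This preserves the second claim.

In particular, every step for class $c$ assigns block $v$ with probability $w_v/W_c$, whatever the queue lengths are. Given $v$, the step avoids an abort with probability

$$(1-w_v/W_c)^{Q_c'},\tag{2}$$

where $Q_c'\le Q_c$ is the number of clauses in queue $c$ that are not being served.

Suppose that a service step assigns $v$. We sum (1) over the false literals of the assigned blocks and over both literals of the third block. The number of new clauses in queue $c$ is thus Poisson with mean

$$\theta A\,w_vW_c/n^2,\tag{3}$$

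with $W_c$ reduced by $w_v$ if $v$ belongs to class $c$.

In a majority step the same holds for $c\notin J(t)$. The total number of new clauses in the classes of $J(t)$ is the minimum of two independent Poisson variables of mean $\mu=\theta Aw_vW_J/n^2$. Each of these clauses lies in class $c$ with probability $W_c/W_J$. So for $c\in J(t)$ the mean (3) is reduced by $G(\mu)W_c/W_J$.

Let the *ideal process* be the Markov process of partial assignments and queue lengths that has these transitions and never aborts. The probability that the procedure follows a given trajectory without aborting is its probability under the ideal process times the product of the factors (2).

*Step 4: The queues stay short.* In this step we work with the ideal process. Since $h_j\ge1/2$, we can choose $t_1$ with $4\theta\sum_jjx_j(t_1)\le1/4$. Let $t_2=t_1+1$.

In the ideal process the blocks are assigned at independent times, a block of weight $j$ at rate $jh_j(t)$. We apply the law of large numbers to each weight, and we use $\sum_vw_v^3\le Cn$ to discard large weights. This gives, in probability,

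$$A/n\to\delta,\qquad W_c/n\to x_c,\qquad V_c/n\to\sum_{j\text{ in class }c}jx_j.$$

The convergence is uniform on $[0,t_2]$, because these quantities are monotone in $t$ and their limits are continuous. Let $\tau$ be the first time at which one of them differs from its limit by more than a small constant $\zeta$. Then $\tau>t_2$ w.h.p. Every $x_c(t_2)$ is positive, so for small $\zeta$ every $W_c$ is $\Omega(n)$ before time $\tau\wedge t_2$.

By Step 3, clauses enter queue $c$ at mean rate at most

$$\frac{\theta AW_c}{n^2}\sum_{c'}h_{c'}V_{c'}\ -\ \mathbf 1\{c\in J\}\,\frac{W_c}{W_J}\sum_{j\in B}\alpha W_j\,G\Big(\frac{\theta A\,j\,W_J}{n^2}\Big).$$

Substitute the limiting values and use (S2). The result is at most $nx_c(\theta\delta\delta'-\beta\mathbf 1\{c\in J\})$. The limiting rate of service steps is $nx_c(1-\beta\mathbf 1\{c\in J\})$. By (S1) and continuity, if $\zeta$ is small enough, there is a constant $d>0$ such that the service rate exceeds the arrival rate by at least $dn$, in every class, before time $\tau\wedge t_2$.

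A step changes $Q_c$ to $Q_c+N-I$, where $N$ is the number of arrivals and $I$ indicates that a clause of this queue is served. The change in $Q_c^2$ is $2Q_c(N-I)+(N-I)^2$. If $Q_c>0$, then $I=1$ at every service step for class $c$.

Block $v$ is assigned at rate at most $2w_v$, and in that case $\mathsf E(N-I)^2=O(w_v^2)$. Since $\sum_vw_v^3\le Cn$, the drift of $Q_c^2$ before time $\tau\wedge t_2$ is at most $-2dnQ_c+O(n)$. The queues start empty, so integrating the drift gives

$$\mathsf E\int_0^{\tau\wedge t_2}\sum_cQ_c(t)\,dt=O(1).\tag{4}$$

Let $Z$ be the sum of $Q_cw_v/W_c$ over the steps up to time $\tau\wedge t_2$. Here $v$ is the block assigned, $c$ is its class, and $Q_c,W_c$ are evaluated just before the step. The mean rate of increase of $Z$ is at most $\sum_c2Q_cV_c/W_c=O(\sum_cQ_c)$. Hence $\mathsf EZ=O(1)$ by (4).

Also by (4), there is a deterministic time $t^*\in[t_1,t_2]$, which may depend on $n$, such that $\mathsf E[\mathbf 1\{\tau>t_2\}\sum_cQ_c(t^*)]=O(1)$. By Markov's inequality there is a constant $C'$ such that, for large $n$, with probability at least $1/2$,

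$$\tau>t_2,\qquad Z\le C',\qquad \sum_cQ_c(t^*)\le C'.$$

All weights are $O(n^{1/3})$, so $w_v/W_c\le1/2$ on such a trajectory. The product of the factors (2) is therefore at least $e^{-2C'}$.

We conclude that w.p.p. the actual procedure reaches time $t^*$ without aborting, with at most $C'$ pending clauses, with every $W_c=\Omega(n)$, and (for small $\zeta$) with

$$R:=\frac{4\theta}{n}\sum_cV_c\le\frac12.$$

*Step 5: Completing the assignment.* Condition on such a state. In each clause with at least two unassigned blocks, keep two literals on unassigned blocks, chosen by a fixed rule, and delete the third literal. The resulting 2-clauses form a multigraph on the unassigned blocks. By (1), its edge multiplicities are independent Poisson variables, and the mean for the pair $\{u,v\}$ is at most $4\theta w_uw_v/n$.

The expected number of cycles, including double edges, is at most $\sum_{i\ge2}R^i/(2i)\le1/8$. Counting paths shows that distinct blocks $u,v$ are connected with probability at most $4\theta w_uw_v/(n(1-R))$. By the second claim of Step 3, two given pending clauses therefore have their remaining literals in the same component with probability at most

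$$O(n^{-2})\Big(\sum_vw_v^2+\frac{8\theta}{n}\Big(\sum_vw_v^2\Big)^2\Big)=O(1/n).$$

So with probability at least $7/8-o(1)$, the multigraph is a forest with at most one pending literal in each tree. Root each tree at the block of its pending literal, if it has one, and make that literal true. Root and assign the other trees' roots arbitrarily. Then move away from the roots, using each new block to satisfy the 2-clause that joins it to its parent. This satisfies every remaining clause. ∎

The next lemma is the main point of the proof. Its constant does not depend on $\epsilon$.

**Lemma 7.** *There is an absolute constant $\kappa>0$ such that, for every $0<\epsilon\le1/2$, a $(1+\kappa)$-feasible schedule exists.*

*Proof.* We will choose a large $T\ge3$, then a small $\gamma>0$, and then a small $\alpha$. None of them will depend on $\epsilon$. Put

$$b=30\,T^{-3/2}e^{-T}<1,\qquad\beta=\alpha b,\qquad t_0=(T+1)\epsilon^2,\qquad K=\lfloor\epsilon^{-2}\rfloor.$$

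For $t<t_0$, let $J(t)$ and $B(t)$ be empty. For $t\ge t_0$, let

$$J(t)=\{j:\ 1/2\le jt\le1\},\qquad B(t)=\{j:\ T\le jt\le T+1\}.$$

These are disjoint subsets of $\{1,\dots,K\}$, and they change only finitely many times.

Let $g=\mathbf 1_{[T,T+1]}-b\,\mathbf 1_{[1/2,1]}$. Put $g_j(t)=g(jt)\mathbf 1\{t\ge t_0\}$ and $P_j(t)=j\int_0^tg_j$. Then

$$h_j=1+\alpha g_j,\qquad x_j=\pi_je^{-jt-\alpha P_j},\qquad|g_j|\le1,\qquad|P_j|\le\min(1,jt).\tag{5}$$

We also have $\pi_j=\lambda^{-1}(\lambda e^{\epsilon})^j\,j^{j-1}e^{-j}/j!$ and $e^{-\epsilon^2}\le\lambda e^\epsilon\le1$. In the rest of this proof, $c$ and $C$ denote positive absolute constants. Stirling's formula gives

$$\pi_j\le Cj^{-3/2}\ \text{ for all }j,\qquad\pi_j\ge cj^{-3/2}\ \text{ for }j\le K,\tag{6}$$

$$\pi_j\sim(2\pi)^{-1/2}j^{-3/2}\quad\text{as }j\to\infty\text{ with }\epsilon^2j\to0.\tag{7}$$

*Condition (S2).* Let $\theta\ge1$. There is nothing to prove when $J(t)$ is empty, so assume $t_0\le t\le1$. Then

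$$\frac1{4t}\le|J(t)|\le\frac1t,\qquad |B(t)|\ge\frac1{2t}.$$

For $j\in J(t)$, (5) gives $e^{-2}\le x_j/\pi_j\le e^{-1/4}$. For $j\in B(t)$, it gives $x_j/\pi_j\ge e^{-T-2}$. By (6),

$$c\sqrt t\le x_J\le C\sqrt t,\qquad\delta\ge\sum_{j\in J}(\pi_j-x_j)\ge c\sqrt t,\qquad\sum_{j\in B}x_j\ge c\,b\sqrt t.$$

For $j\in B(t)$ we have $j\ge T/t$, and so $\theta\delta jx_J\ge cT$. Therefore

$$\frac{\alpha\sum_{j\in B}x_jG(\theta\delta jx_J)}{\beta x_J}\ \ge\ c\inf_{\mu\ge cT}G(\mu).$$

Fix $T$ so large that the right side is at least 1. Then (S2) holds for all $\epsilon$, all $\alpha\le1/2$ and all $\theta\ge1$.

*Condition (S1).* We compare $\delta$ with its value at $\alpha=0$,

$$D(t)=\sum_j\pi_j(1-e^{-jt}).$$

Since $\delta(0)=0$, we may assume $t>0$. By (F3), $t=-\ln(1-D)-\lambda D$. Differentiating gives

$$\frac1{DD'}=\frac\epsilon D+\frac1{1-D}\ \ge\ 1+\Big(\frac\epsilon D+D\Big).\tag{8}$$

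Thus $DD'<1$, which corresponds to the density $2/3$. The inequality is nearly tight only when $\epsilon\ll D\ll1$, and we must gain a constant factor throughout that range.

Define

$$a_1=\frac1D\sum_j\pi_je^{-jt}P_j,\qquad a_2=\frac1{D'}\sum_jj\pi_je^{-jt}(g_j-P_j).$$

By (5) and the inequality $ue^{-u}\le1-e^{-u}$, we have $\sum_j\pi_je^{-jt}|P_j|\le D$. Hence $|a_1|\le1$. Also $|a_2|\le2$, since $D'=\sum_jj\pi_je^{-jt}$. Expanding (5) in $\alpha$ gives

$$\delta=D\,(1+\alpha a_1+O(\alpha^2)),\qquad\delta'=D'\,(1+\alpha a_2+O(\alpha^2)),$$

with absolute implied constants. Together with (8), this gives

$$\delta\delta'\le\frac{1+\alpha(a_1+a_2)+C\alpha^2}{1+(\epsilon/D+D)}.\tag{9}$$

Consider any sequence of pairs $(\epsilon,t)$ along which $\epsilon/D+D\to0$. Then $t=\epsilon D+D^2/2+O(D^3)\sim D^2/2$. It follows that

$$t\to0,\qquad\epsilon^2/t\to0,\qquad t_0/t\to0,\qquad D\sim\sqrt{2t},\qquad D'\sim1/\sqrt{2t}.$$

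Let $P(u)=\int_0^ug$. For $jt$ in a bounded range, eventually $jt_0<1/2$, and then $P_j(t)=P(jt)$ and $g_j(t)=g(jt)$. By (7), the sums defining $a_1$ and $a_2$ are thus asymptotic to Riemann sums in $u=jt$. Their terms vanish for $u<1/2$, and their tails are uniformly small by (6). Hence

$$a_1\to a^*:=\frac1{2\sqrt\pi}\int_0^\infty u^{-3/2}e^{-u}P(u)\,du,\qquad a_2\to\frac1{\sqrt\pi}\int_0^\infty u^{-1/2}\big(e^{-u}P(u)\big)'\,du=a^*.$$

The last equality is an integration by parts.

We have $P(u)\le\mathbf 1\{u\ge T\}-\frac b2\mathbf 1\{u\ge1\}$. Keeping only $u\in[1,2]$ in the negative term gives

$$2\sqrt\pi\,a^*\le T^{-3/2}e^{-T}\Big(1-15\cdot2^{-3/2}(e^{-1}-e^{-2})\Big)<0,$$

because $15\cdot2^{-3/2}(e^{-1}-e^{-2})>1.2$.

So $a_1+a_2\to2a^*<0$ along every such sequence. Since $a_1$ and $a_2$ do not depend on $\alpha$, there is $\gamma>0$, depending only on $T$, such that

$$a_1+a_2\le a^*\quad\text{whenever}\quad\epsilon/D+D<\gamma.$$

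By (9), for all $\epsilon$ and $t$,

$$\delta\delta'\le\max\Big\{1+\alpha a^*+C\alpha^2,\ \ \frac{1+3\alpha+C\alpha^2}{1+\gamma}\Big\}.$$

Fix $\alpha$ so small that the right side is less than 1, and write it as $1-\kappa$. Then $(1+\kappa)\delta\delta'\le1-\kappa^2$, which is (S1). ∎

It remains to return to the original formula.

**Lemma 8.** *Let $\eta=\kappa/2$. If $r_3\le2/3+\eta$ and $r_2+2s<1$, then $\psi(r_2,r_3,s)$ is satisfiable w.p.p. If also $s=0$, then it is satisfiable w.h.p.*

*Proof.* Let $r=2(1+\kappa)/3$, so that $r>2/3+\eta$. By Lemmas 6 and 7, $\psi^*(0,r,\lambda/2)$ is satisfiable w.p.p. for every $\lambda\in[1/2,1)$. By Lemma 5(a), $\psi(r_2,r_3,s)$ is satisfiable w.p.p. whenever $r_2+2s<1$ and $r_3<r$. When $s=0$, apply this at slightly larger values of $r_2$ and $r_3$, and use (F2). ∎

### 3.3 A Proof of the Upper Bound

We now bound from below the number of clauses that every assignment must violate. Lemma 9 is the zero-temperature form of the interpolation bound of [FL03, PT04]; see also [AM12]. We include its short proof. Real-valued weights and an expansion to third order appear in the replica calculation of [MZ98]. We evaluate the third-order term by a sine transform and choose weights with a power-law distribution.

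A *profile* is a bounded, nonincreasing, right-continuous function $q:[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$. Let $M(r_2,r_3)$ be the least number of clauses of $\psi^*(r_2,r_3,0)$ violated by any assignment.

**Lemma 9.** *Let $q\le1$ be a profile, and let $\nu=r_2q+\frac32r_3q^2$. Let $S$ be the sum of the points of a Poisson process on $(0,1]$ whose mean number of points above $x$ is $\nu(x)$. Let $S'$ be an independent copy of $S$. Then*

$$\frac1n\mathsf EM(r_2,r_3)\ \ge\ \mathsf E\min(S,S')-\int_0^1(r_2q^2+2r_3q^3)\,dx.$$

*Proof.* For $z\in[0,1]$, form a weighted formula as follows. For each $k\in\{2,3\}$, include:

- a Poisson number, of mean $zr_kn$, of disjunctions of $k$ independent uniform literals, each of weight 1;
- a Poisson number, of mean $(1-z)kr_kn$, of uniform unit clauses, with independent weights $w$ satisfying $\Pr(w>x)=q(x)^{k-1}$ for $x\ge0$.

The *cost* of an assignment is the total weight of the clauses it violates. Let $m(z)$ be the expected minimum cost, so that $m(1)=\mathsf EM(r_2,r_3)$. At $z=0$ the variables can be optimized separately, and the total weights on the two literals of a variable are distributed as $S$ and $S'$. Hence $m(0)=n\,\mathsf E\min(S,S')$.

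For a literal $\ell$, let $y(\ell)$ be the increase in the minimum cost when $\ell$ is required to be true. Adding a clause $\ell_1\vee\dots\vee\ell_k$ of weight $w$ increases the minimum cost by exactly $\min(w,y(\ell_1),\dots,y(\ell_k))$.

Let $Y(x)$ be the fraction of literals with $y(\ell)>x$. Differentiating the Poisson weights gives

$$m'(z)=n\sum_{k=2}^3r_k\,\mathsf E\int_0^1\big(Y^k-kq^{k-1}Y\big)\,dx\ \ge\ -n\sum_{k=2}^3(k-1)r_k\int_0^1q^k\,dx.$$

The inequality follows from the convexity of $y\mapsto y^k$ on $[0,\infty)$. Integrate over $z$. ∎

For a profile $f$ and $\omega>0$, define

$$\widehat f(\omega)=\int(1-\cos\omega x)\,(-df(x))=\omega\int_0^1f(x)\sin(\omega x)\,dx.$$

The first expression shows that $0\le\widehat f(\omega)\le f(0)\min(2,\omega^2)$.

Let $d\sigma=\frac2\pi\omega^{-2}\,d\omega$ on $(0,\infty)$. We use two identities:

$$|x|=\int(1-\cos\omega x)\,d\sigma,\qquad\int\widehat f^{\,2}\,d\sigma=\int_0^1f^2\,dx.\tag{10}$$

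The second is Plancherel's identity for the sine transform.

**Lemma 10.** *Suppose that a profile $f$ satisfies*

$$r\int_0^1f^3\,dx>\frac23\int\widehat f^{\,3}\,d\sigma.\tag{11}$$

*Then $\psi^*(1-\epsilon,r,0)$ is unsatisfiable w.h.p. for some $\epsilon\in(0,1)$.*

*Proof.* Apply Lemma 9 with $r_2=1$, $r_3=r$ and $q=\xi f$, where $\xi>0$ is small. The characteristic function of $S-S'$ is $e^{-2\widehat\nu}$. The first identity in (10) gives

$$\mathsf ES=\int\widehat\nu\,d\sigma,\qquad\mathsf E|S-S'|=\int(1-e^{-2\widehat\nu})\,d\sigma.$$

Now $\mathsf E\min(S,S')=\mathsf ES-\frac12\mathsf E|S-S'|$. Also $y-\frac12(1-e^{-2y})\ge y^2-\frac23y^3$ for $y\ge0$. The second identity in (10) then gives

$$\mathsf E\min(S,S')\ge\int_0^1\nu^2\,dx-\frac23\int\widehat\nu^{\,3}\,d\sigma.$$

Substitute $\nu=\xi f+\frac32r\xi^2f^2$ and use Lemma 9. The terms of order $\xi^2$ cancel, leaving

$$\frac1n\mathsf EM(1,r)\ge\xi^3\Big(r\int_0^1f^3\,dx-\frac23\int\widehat f^{\,3}\,d\sigma\Big)-O(\xi^4).$$

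The implied constant depends only on $f$ and $r$. For small $\xi$, the right side is therefore at least some positive constant $2\epsilon$, with $\epsilon<1$.

One clause changes $M$ by at most 1. Hence $\mathsf EM(1-\epsilon,r)\ge\epsilon n$. For the same reason, the Efron–Stein inequality gives $\mathsf{Var}\,M(1-\epsilon,r)=O(n)$. By Chebyshev's inequality, $M(1-\epsilon,r)>0$ w.h.p. ∎

Finally, we choose a profile for which all scales contribute equally to (11).

**Lemma 11.** *If $r>\Delta^*$, then $\psi^*(1-\epsilon,r,0)$ is unsatisfiable w.h.p. for some $\epsilon\in(0,1)$.*

*Proof.* For $L>1$, let $f(x)=\min(L^{1/3},x^{-1/3})$ on $[0,1)$. Then $\int_0^1f^3\,dx=1+\ln L$. Put

$$c_0=\int_0^\infty u^{-1/3}\sin u\,du=\frac{\sqrt3}2\,\Gamma(2/3).$$

An integration by parts gives $\omega\int_1^\infty x^{-1/3}\sin(\omega x)\,dx=O(1)$. Since $|\sin u|\le u$, truncating $x^{-1/3}$ on $(0,1/L)$ changes the transform by $O(\omega^2L^{-5/3})$. So for $1\le\omega\le L$,

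$$\widehat f(\omega)=\omega^{1/3}\Big(c_0+O(\omega^{-1/3})+O\big((\omega/L)^{5/3}\big)\Big).$$

For $\omega\le1$ we use $\widehat f(\omega)\le\omega^2\int_0^1xf(x)\,dx\le\omega^2$. For $\omega\ge L$ we use $\widehat f(\omega)\le2L^{1/3}$. Each of these two ranges contributes $O(1)$ to $\int\widehat f^{\,3}d\sigma$. Therefore

$$\int\widehat f^{\,3}\,d\sigma=\frac2\pi c_0^3\ln L+O(1).$$

It follows that (11) holds for large $L$ whenever

$$r>\frac4{3\pi}c_0^3=\frac{\sqrt3}{2\pi}\,\Gamma(2/3)^3=\Delta^*.$$

The last equality uses $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$. Now apply Lemma 10. ∎

## 4 Extending the Phase-Transition Region

Theorems 1 and 2 leave open the 3-clause densities between $2/3+\eta$ and $\Delta^*$, an interval of length less than $0.018$. We have not computed $\eta$. The value given by our proof is very small, since the blocks used in majority steps are exponentially rare in the large constant $T$. A majority rule that also inspects clauses with three unassigned blocks may give a larger value.

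A second question is whether Lemma 4 loses anything at the critical point. Let $\Delta_\oplus$ be the supremum of those $r_3$ for which $\psi(0,r_3,s)$ is satisfiable w.p.p. for every $s<1/2$. Our theorems place both $\Delta_\oplus$ and $\Delta_c$ in $(2/3,\Delta^*]$. We do not know whether they are equal.

A third question is algorithmic. The procedure of Lemma 6 finds solutions of formulas made of 3-clauses and 2-XOR-clauses. Lemma 4 transfers only the existence of solutions to formulas with 2-clauses. We leave open whether some fixed 3-clause density above $2/3$ can be handled in polynomial time for every fixed $r_2<1$.

## 5 Conclusion

We studied random formulas that combine clauses of widths two and three with XOR-clauses of width two. Their phase-transition is exactly the line $r_2+2s=1$ for all 3-clause densities up to a constant strictly larger than $2/3$. It leaves that line once the 3-clause density exceeds $\Gamma(2/3)^2/\Gamma(1/3)$. Removing the XOR-clauses shows that the critical point of random $(2+p)$-SAT lies strictly between $2/5$ and $0.4064$, which disproves the conjectured value $2/5$.
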